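# Relation-Substitutable Context-Free Languages Are Learnable for a Congruence Exactly When It Has Finite Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuriyama (2014) showed that the context-free languages substitutable with respect to a recognizable equivalence relation are identifiable from positive data. He proposed to widen the class by moving the relation towards equality. We show that for a congruence the class is identifiable if and only if the index is finite. If the index is infinite, no learner, computable or not, identifies even the linear members. Here "linear" cannot be replaced by "regular": a Tarski monster group gives a congruence of infinite index whose regular members are identifiable, given a test for equality in the group. For an arbitrary relation, we characterize when the class has a learner that never overgeneralizes on a substitutable target. Every almost full relation qualifies, and this reaches languages that no recognizable equivalence relation does.

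**Keywords.** Context-free languages; Grammatical inference; Identification in the limit; Substitutability; Periodic monoids.

## 1 Introduction

By Gold's theorem [6], a language class must be restricted before it can be learned from positive data. Angluin [2] found a successful restriction for regular languages, and Fernau [5] parametrized it by a finite-state function. For context-free languages, Clark and Eyraud [3] assumed that strings sharing one context share all contexts. Yoshinaka [15] assumed this only for strings with a common prefix and suffix of fixed lengths. Kuriyama [9] assumed it only for strings related by a fixed recognizable equivalence relation $\sim$.

A finer relation gives a larger class, and equality gives all languages. So the basic question left by [9] is how fine the relation may be. Later positive results, namely Yoshinaka's sorted framework [16] and Kuriyama's finite typings [10, 11], keep the typing finite. The negative results in [10, 11] concern the union over all finite typings, the size of samples, or particular languages. To our knowledge, it has not been determined whether some fixed infinite typing gives a learnable class.

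We prove the following.

- For a **congruence** $\sim$, the $\sim$-substitutable context-free languages are identifiable if and only if $\sim$ has finite index (Theorem 15). No assumption is made on the learner or on the quotient monoid.
- For an **arbitrary relation**, a learner that identifies the class and never overgeneralizes on a substitutable target exists if and only if every member has finitely many connected components under the relation (Theorem 14). This gives a learnable class containing a language outside all the classes of [9] (Proposition 7).
- **No relation** puts the language of $S\to aSS\mid b$ into an identifiable class (Proposition 17).
- For **regular** targets over at least two letters, finite index is not necessary (Theorem 18).

The first result is easy when the congruence counts something without bound. The difficulty lies in infinite monoids in which every element has finitely many powers, such as the groups arising from the Burnside problem. Theorem 18 shows that no argument using only regular languages can handle these. We handle them by encoding walks in the group as palindromes.

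## 2 Preliminaries

$\Sigma$ is a finite alphabet and $\lambda$ is the empty string. A *context* is a pair $c=(u,v)$ of strings, and $x\circ c:=uxv$. For a language $L$, put
$$D_L(x):=\{c\mid x\circ c\in L\},\qquad L_c:=\{x\mid x\circ c\in L\}.$$
Strings $x,y$ *share a context* in $L$ if $D_L(x)\cap D_L(y)\ne\emptyset$. We write $x\equiv_L y$ if $D_L(x)=D_L(y)$. A *factor of $L$* is a string $x$ with $D_L(x)\neq\emptyset$.

A congruence on $\Sigma^*$ is the kernel of a surjective monoid homomorphism $h:\Sigma^*\to M$. Its *index* is $\#M$, and it is recognizable exactly when the index is finite. The relation $\equiv_L$ is a congruence, of finite index exactly when $L$ is regular.

For a context-free grammar (CFG) $G=(V,\Sigma,P,S)$, $L(A)$ is the set of strings derived from $A\in V$. We say that $G$ is in *binary form* if every nonterminal is useful and every rule is $A\to BC$ or $A\to a$ with $a\in\Sigma\cup\{\lambda\}$. Every nonempty context-free language has such a grammar. A language is *linear* if it has a CFG with at most one nonterminal in each right-hand side.

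**Learning criterion (Gold, 1967).** Targets are nonempty. A *presentation* of $L$ is an infinite sequence whose set of members is $L$. A *learner* is any function from finite sequences of strings to CFGs. It *identifies* $L$ if, on every presentation of $L$, all but finitely many of its outputs generate $L$. A class is *identifiable* if one learner identifies all its members.

Our negative results hold for this weak criterion. The learners that we construct also settle on a single grammar, and they are computable given tests for the relations involved.

Call $L\in\mathcal C$ a *limit point* of $\mathcal C$ if every finite subset of $L$ is contained in some $L'\in\mathcal C$ with $L'\subsetneq L$.

**Lemma 1 (Angluin [1]).** A class with a limit point is not identifiable.

**Proof.** Suppose that a learner identifies the class. We build a presentation of the limit point $L$ in stages. At stage $n$, append the $n$-th string of $L$. Choose a member $L'\subsetneq L$ containing all strings given so far, and append strings from a presentation of $L'$ until the learner outputs a grammar for $L'$. On the resulting presentation of $L$, the learner is wrong infinitely often. ∎

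**Periodic monoids.** A monoid $M$ is *periodic* if each element has finitely many distinct powers. An element $n$ is a *factor* of $m$ if $m\in MnM$. Green's relations $m\,\mathcal R\,n$, $m\,\mathcal L\,n$ and $m\,\mathcal J\,n$ mean $mM=nM$, $Mm=Mn$ and $MmM=MnM$, and $\mathcal H=\mathcal R\cap\mathcal L$. We use the following standard facts (see [8, Chapter 2]).

**Fact 2.** Let $M$ be periodic.

1. If $m\,\mathcal J\,mn$, then $m\,\mathcal R\,mn$. If $n\,\mathcal J\,mn$, then $n\,\mathcal L\,mn$.
2. If $m$, $n$ and $mn$ lie in one $\mathcal J$-class, then that class contains an idempotent.
3. All $\mathcal H$-classes in a $\mathcal J$-class have the same cardinality.
4. The $\mathcal H$-class $H$ of an idempotent $e$ is a group with identity $e$. If $p\,\mathcal R\,e$, then $ep=p$, and $g\mapsto gp$ is a bijection from $H$ onto the $\mathcal H$-class of $p$.

## 3 Class Definition and Comparison with Kuriyama's Class

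We take the definition of [9] and remove every condition on the relation.

**Definition 3.** Let $R$ be a binary relation on $\Sigma^*$. A language $L$ is *$R$-substitutable* if $x\equiv_L y$ whenever $x\,R\,y$ and $x,y$ share a context in $L$. The class of context-free $R$-substitutable languages is $\mathcal C_R$.

The convention of [10], which compares only nonempty strings, is the case where $\lambda$ is related only to itself.

Call $R$ *closed* if it is reflexive and symmetric and $x\,R\,y$ implies $uxv\,R\,uyv$. Congruences are closed. The least closed relation containing $R$ is
$$\bar R=\{(uxv,uyv)\mid x\,R\,y\ \text{ or }\ y\,R\,x\ \text{ or }\ x=y\}.$$

**Fact 4.**

1. A language is $R$-substitutable if and only if it is $\bar R$-substitutable.
2. If no two distinct strings of $X$ are $\bar R$-related, then every subset of $X$ is $R$-substitutable.

**Proof.** (1) If $uxv$ and $uyv$ share a context, then so do $x$ and $y$. Moreover, $\equiv_L$ is a congruence. (2) If $x\,R\,y$ and $uxv,uyv\in X$, then $uxv=uyv$, so $x=y$. ∎

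From now on we replace each relation by its closure.

**Definition 5.** The *components* of a language $X$ are the connected components of the graph with vertex set $X$ whose edges are the $R$-related pairs. The relation $R$ is *almost full* [14] if every infinite set contains two distinct related strings.

For a congruence, the components of $X$ are its nonempty intersections with the congruence classes. Every equivalence relation of finite index is almost full, whether or not it is recognizable. So is the subsequence relation, by Higman's lemma [7].

The following congruence will take the place of the finite typing in [9]. Write $x\approx_L y$ if there is a *chain* $x=x_0\,R\,x_1\,R\cdots R\,x_r=y$ in which all the $x_i$ are $\equiv_L$-equivalent. Since $R$ is closed, $\approx_L$ is a congruence contained in $\equiv_L$.

**Fact 6.** If $L$ is $R$-substitutable, then so is each $L_c$. The components of $L_c$ are the $\approx_L$-classes that it contains.

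**Proof.** Strings that share a context in $L_c$ share one in $L$, and $x\equiv_L y$ implies $x\equiv_{L_c}y$. This gives the first statement. Related strings of $L_c$ share $c$, so every path in $L_c$ is a chain. Conversely, a chain that starts in $L_c$ stays in $L_c$. ∎

Almost full relations cover strictly more languages than recognizable equivalence relations. Our example is center-embedded agreement in which some words, here $a$ and $b$, agree with everything.

**Proposition 7.** Let $L_0$ be generated by $S\to aSb\mid aSb'\mid a'Sb\mid d$. Then $L_0$ is not substitutable for any equivalence relation of finite index. It is $R$-substitutable for an almost full relation $R$ that is decidable in polynomial time.

**Proof.** Put $A=\{a,a'\}$ and $B=\{b,b'\}$. The $2^n$ strings of $A^n$ share the context $(\lambda,db^n)$. If $x$ has $a$ and $y$ has $a'$ at position $i$, then $(\lambda,db^{n-i}b'b^{i-1})$ is a context of $x$ but not of $y$. So an equivalence relation for $L_0$ needs at least $2^n$ classes, for every $n$.

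For $x\in A^*\cup B^*$, let $\rho(x)=x$. For $x\in A^*dB^*$, obtain $\rho(x)$ by replacing the longest substring in $\bigcup_n A^ndB^n$ by $d$. Relate $x$ and $y$ unless $\rho(x)$ and $\rho(y)$ are both defined, distinct and of equal length. There are finitely many strings of each length, so this relation, and hence its closure, is almost full. Both are decidable in polynomial time.

Every string of $L_0$ is $\equiv_{L_0}$-equivalent to $d$. Hence $x\equiv_{L_0}\rho(x)$ for every factor $x$ of $L_0$. If $x,y$ share a context, they have the same number of $d$'s and the same excess of $A$-letters over $B$-letters. Thus $|\rho(x)|=|\rho(y)|$. If they are also related, then $\rho(x)=\rho(y)$, and so $x\equiv_{L_0}y$. ∎

## 4 Lemmas of Typing with an Infinite Monoid

In this section we find a limit point for every infinite typing. We first list the ways in which a monoid can be infinite.

**Lemma 8.** An infinite finitely generated monoid $M$ has one of the following properties.

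1. Some element has infinitely many distinct powers.
2. Infinitely many elements have only finitely many factors.
3. Some subsemigroup is an infinite, finitely generated, periodic group.

**Proof.** Assume that (1) and (2) fail. Then $M$ is periodic, and the set $F$ of elements with finitely many factors is finite. Factors of elements of $F$ lie in $F$. Let $\Gamma$ be a finite generating set, and put
$$B=(\{1\}\cup F\Gamma)\setminus F,\qquad B'=(\{1\}\cup\Gamma F)\setminus F.$$
These sets are finite. Write $m\notin F$ as a product of generators and take the shortest prefix, or suffix, whose value is outside $F$. This shows that $M\setminus F\subseteq BM\cap MB'$.

Choose $b\in B$ with $MbM$ maximal under inclusion, and let $J$ be its $\mathcal J$-class. Note that $J\cap F=\emptyset$. A factor $m\notin F$ of $b$ has a factor $b'\in B$, and then $MbM\subseteq MmM\subseteq Mb'M$. By maximality, $m\in J$. Thus

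$$\text{every factor of an element of }J\text{ lies in }F\cup J.\tag{$*$}$$

Since $b$ has infinitely many factors, $J$ is infinite.

Each $m\in J$ is $b'n$ for some $b'\in B$. By $(*)$ we have $b'\in J$, so $m\,\mathcal R\,b'$ by Fact 2(1). Hence $J$ has finitely many $\mathcal R$-classes. Using $B'$, it has finitely many $\mathcal L$-classes. So it has finitely many $\mathcal H$-classes, and they are all infinite by Fact 2(3).

Take $m\in J$ outside the finite set $BF$. In $m=b'n$ we then have $n\notin F$, so $n\in J$. By Fact 2(2), $J$ contains an idempotent $e$. Its $\mathcal H$-class $H$ is an infinite periodic group.

Finite generation follows by Schreier's argument, as in [13]. Choose representatives $p_1=e,p_2,\dots,p_r$ of the $\mathcal H$-classes in the $\mathcal R$-class of $e$, and choose $q_i$ with $p_iq_i=e$. Write $g\in H$ as $ea_1\cdots a_n$ with $a_j\in\Gamma$. Each $ea_1\cdots a_j$ is $\mathcal R$-equivalent to $e$. By Fact 2(4) it equals $g_jp_{i_j}$ for some $g_j\in H$, with $g_0=e$ and $g_n=g$. Multiplying $g_{j-1}p_{i_{j-1}}a_j=g_jp_{i_j}$ by $g_{j-1}^{-1}$ on the left and by $q_{i_j}$ on the right gives
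$$p_{i_{j-1}}a_jq_{i_j}=g_{j-1}^{-1}g_j .$$
The product of these elements is $g$. So the finite set $H\cap\{p_iaq_{i'}\mid a\in\Gamma,\ 1\le i,i'\le r\}$ generates $H$. ∎

The main work is in the third case. We write a walk in the group on the left of a center marker and repeat its steps on the right. A substitution can then only replace an initial part of the walk. This lets us confine the walk to any finite set without losing substitutability.

**Lemma 9.** Let $\sim$ be the kernel of a surjective homomorphism $h:\Sigma^*\to M$. Let $H\subseteq M$ be an infinite, finitely generated, periodic group. Then the linear $\sim$-substitutable languages have a limit point $Y$ with $h(Y)=H$.

**Proof.** Let $e$ be the identity of $H$. Choose strings $g_1,\dots,g_k$ whose images generate $H$. By periodicity they also generate it as a semigroup.

*Step 1: the encoding.* A finitely generated periodic abelian group is finite, so we may assume that $g_1g_2\ne g_2g_1$. Let $r$ be a common multiple of the orders of $h(g_1)$ and $h(g_2)$. Put
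$$\alpha=g_1^{\,r|g_2|},\qquad\beta=g_2^{\,r|g_1|}.$$
These strings have the same length $\ell$, and $h(\alpha)=h(\beta)=e$. They are distinct, because strings with a common nonempty power commute.

Define the *tags* $\tau_i=\alpha\beta\alpha^i\beta^{k-i}$ for $0\le i\le k$. They are distinct, have equal length, and have image $e$. Put $U_i=\tau_ig_i\tau_i$ for $1\le i\le k$. Put $\mu=\beta\alpha^N\beta$, where $N$ is chosen in Step 2. For $z=i_1\cdots i_n\in\{1,\dots,k\}^*$, define
$$U_z=U_{i_1}\cdots U_{i_n},\qquad V_z=\tau_{i_n}\cdots\tau_{i_1},\qquad W(z)=U_z\,\tau_0\,\mu\,\tau_0\,V_z .$$
Then $W(\gamma z)=U_\gamma W(z)V_\gamma$. Also
$$\operatorname{val}(z):=h(W(z))=e\,h(g_{i_1})\cdots h(g_{i_n})$$
is a homomorphism onto $H$.

The string $W(z)$ begins and ends with its *outer tag*, which is $\tau_{i_1}$, or $\tau_0$ if $z$ is empty. It follows by induction that $W$ is injective. Let $Q(z)$ be $W(z)$ with these two copies of the outer tag removed.

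*Step 2: for large $N$, the string $\mu$ occurs exactly once in each $W(z)$.* Call position $j$ of a string a *break* if the letters at $j$ and $j+\ell$ both exist and differ. Every occurrence of $\alpha\beta$ or $\beta\alpha$ has a break among its first $\ell$ positions. So $\mu$ has two consecutive breaks at distance greater than $(N-1)\ell$. Any occurrence of $\mu$ in $W(z)$ carries them to consecutive breaks of $W(z)$, at a fixed offset from the start of the occurrence.

Every tag begins with $\alpha\beta$. Hence, apart from the pair in the displayed $\mu$, consecutive breaks of $W(z)$ are at a distance bounded independently of $N$ and $z$. Choose $N$ so that $(N-1)\ell$ exceeds this bound. Then the displayed occurrence is the only one.

*Step 3: if $Q(z)$ occurs in $W(z'')$, then $z''=\delta z$ for some $\delta$, and the occurrence is the one inside the middle factor of $U_\delta W(z)V_\delta$.* The string $Q(z)$ contains $\mu$, so Step 2 fixes the position of the occurrence. This settles the case of empty $z$.

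If $z=i_1\cdots i_n$ with $n\geq1$, then $g_{i_1}\tau_{i_1}U_{i_2}\cdots U_{i_n}$ is a suffix of $U_{z''}$. Each $U_i$ ends in $\tau_i$, and the tags are distinct and of equal length. Reading from right to left therefore shows that $z$ is a suffix of $z''$.

*Step 4: the languages.* For $E\subseteq H$, put
$$Y_E=\{W(z)\mid \operatorname{val}(z')\in E\text{ for every suffix }z'\text{ of }z\}.$$
The language $Y=Y_H$ is generated by the rules $S\to U_iS\tau_i$ and $S\to\tau_0\mu\tau_0$, and $h(Y)=H$. For finite $E\ni e$, the language $Y_E$ is generated by
$$S\to S_m,\qquad S_{h(g_i)m}\to U_iS_m\tau_i,\qquad S_e\to\tau_0\mu\tau_0,$$
with all subscripts of $S$ restricted to $E$. So these languages are linear.

Every finite subset of $Y$ lies in some $Y_E$ with $E$ finite. Moreover $Y_E\ne Y$, since $h(Y_E)\subseteq E$. It remains to prove substitutability.

*Step 5: every $Y_E$ is $\sim$-substitutable.* Let $x\sim y$ with $x\ne y$, and let $sxt=W(z)$ and $syt=W(z')$ belong to $Y_E$. Then $z\neq z'$. Write $z=\gamma z_0$ and $z'=\gamma z_0'$, where $\gamma$ is the longest common prefix. From $x\sim y$ we get $\operatorname{val}(z)=\operatorname{val}(z')$. Cancellation in $H$ gives
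$$\operatorname{val}(z_0)=\operatorname{val}(z_0').\tag{$**$}$$

The outer tags of $W(z_0)$ and $W(z_0')$ differ. Let $p$ and $q$ be their longest common prefix and suffix. Write
$$W(z_0)=px_0q,\qquad W(z_0')=py_0q .$$
Then $x_0$ contains $Q(z_0)$, and $y_0$ contains $Q(z_0')$.

The longest common prefix of $W(z)$ and $W(z')$ is $U_\gamma p$, and their longest common suffix is $qV_\gamma$. So $s$ is a prefix of the former and $t$ is a suffix of the latter. Hence $x=s_1x_0t_1$ and $y=s_1y_0t_1$ for some $s_1,t_1$. It suffices to show that $x_0\equiv_{Y_E}y_0$.

Suppose that $s'x_0t'=W(z'')\in Y_E$. By Step 3, we have $z''=\delta z_0$, $s'=U_\delta p$ and $t'=qV_\delta$. Therefore $s'y_0t'=W(\delta z_0')$. We check the suffixes of $\delta z_0'$.

- A suffix of $z_0'$ is a suffix of $z'$, so its value is in $E$.
- Any other suffix is $\delta'z_0'$, where $\delta'$ is a suffix of $\delta$. By $(**)$ it has the same value as the suffix $\delta'z_0$ of $z''$, and that value is in $E$.

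Thus $s'y_0t'\in Y_E$. The converse is symmetric. ∎

**Lemma 10.** Let $\sim$ be the kernel of a homomorphism $h$ from $\Sigma^*$ onto an infinite monoid $M$. Let $\psi$ be a homomorphism from $M$ to a finite monoid. Then the linear $\sim$-substitutable languages have a limit point $Y$ such that $h(Y)$ is infinite and $\psi h$ is constant on $Y$.

**Proof.** We follow the cases of Lemma 8.

(1) Choose $w$ with all $h(w^n)$ distinct. Replacing $w$ by a power, assume that $\psi h(w)$ is idempotent. By Fact 4, $Y=\{w^n\mid n\ge1\}$ and its finite subsets are $\sim$-substitutable.

(2) If $m$ has finitely many factors, then $h^{-1}(m)$ is regular: use the factors of $m$ and a sink as the states of an automaton. Infinitely many such $m$ have the same image $n$ under $\psi$. Put $Y=(\psi h)^{-1}(n)$. For these $m$, both $Y$ and $Y\setminus h^{-1}(m)$ are regular. They are unions of $\sim$-classes, and hence $\sim$-substitutable. Every finite subset of $Y$ avoids one of the classes $h^{-1}(m)$.

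(3) On the given group, the kernel of $\psi$ has finite index. It is therefore infinite, finitely generated and periodic. Apply Lemma 9 to it. ∎

The homomorphism $\psi$ allows us to state the conclusion for every relation.

**Theorem 11.** Let $R$ be any relation. If some regular $R$-substitutable language $X$ has infinitely many components, then the linear $R$-substitutable languages are not identifiable.

**Proof.** Put $x\sim y$ if $x\approx_Xy$ or if neither string is a factor of $X$. This is a congruence contained in $\equiv_X$. It has infinite index by Fact 6. Apply Lemma 10 with the natural map $\psi:\Sigma^*/{\sim}\to\Sigma^*/{\equiv_X}$.

The limit point $Y$ lies in one $\equiv_X$-class and meets infinitely many $\sim$-classes. So its strings are factors of $X$, and $Y\subseteq X_c$ for some $c$.

Every $\sim$-substitutable $Y'\subseteq Y$ is $R$-substitutable. Indeed, if $x\,R\,y$ and $x,y$ share a context in $Y'$, then they share one in $X$. Hence $x\equiv_Xy$, so $x\sim y$, and so $x\equiv_{Y'}y$. Thus $Y$ is a limit point of the linear $R$-substitutable languages, and Lemma 1 applies. ∎

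## 5 Learning Algorithm

We use the algorithm of [3, 15, 9], with the closed relation $R$ in the unary rules. For a finite set $K$, the grammar $\hat G_R(K)$ has a start symbol $\hat S$ and a nonterminal $[x]$ for each factor $x$ of $K$, including $\lambda$. Its rules over these nonterminals are:

- $\hat S\to[w]$ for $w\in K$;
- $[xy]\to[x][y]$;
- $[a]\to a$ for $a\in\Sigma\cup\{\lambda\}$;
- $[x]\to[y]$ whenever $x\,R\,y$ and $x,y$ share a context in $K$.

This grammar generates every string of $K$, and it grows with both $K$ and $R$.

> **Data:** a presentation $w_1,w_2,\dots$
> **Result:** a sequence of CFGs
>
> Start with a grammar $\hat G$ for $\emptyset$.
> **For** $n=1,2,\dots$: if $w_n\notin L(\hat G)$, set $\hat G:=\hat G_R(\{w_1,\dots,w_n\})$. Output $\hat G$.

Call a learner *sound for $R$* if, on data from any $R$-substitutable language $L$, context-free or not, its outputs generate subsets of $L$. The algorithm is sound by the next lemma.

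**Lemma 12.** If $L$ is $R$-substitutable and $K\subseteq L$, then $L(\hat G_R(K))\subseteq L$.

**Proof.** By induction on derivations, $[x]\Rightarrow^*w$ implies $x\equiv_Lw$. Unary rules preserve this by substitutability, and binary rules preserve it because $\equiv_L$ is a congruence. So every generated string is $\equiv_L$-equivalent to a member of $K$. ∎

The converse adapts the characteristic sets of [3, 9]. We type the target grammar by $\approx_L$, and simulate each rule by a chain of substitutions.

**Lemma 13.** Let $L=L(G)$ be $R$-substitutable, with $G$ in binary form. Suppose that each $L(A)$ meets finitely many $\approx_L$-classes. Then there is a finite set $CS\subseteq L$ such that $L(\hat G_R(K))=L$ for every finite $K$ with $CS\subseteq K\subseteq L$. Moreover, the algorithm identifies $L$.

**Proof.** For each $A$, choose a context $\chi(A)$ with $L(A)\subseteq L_{\chi(A)}$, taking $\chi(S)=(\lambda,\lambda)$. Choose a set $\Omega(A)\subseteq L(A)$ with one string from each $\approx_L$-class that meets $L(A)$.

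An *instance* of $A\to BC$ is a string $yz$ with $y\in\Omega(B)$ and $z\in\Omega(C)$. The instance of $A\to a$ is $a$. Every instance of a rule for $A$ lies in $L(A)$. For each one, fix a chain $x_0,\dots,x_r$ from its representative $x_0\in\Omega(A)$ to the instance. Put all the strings $x_i\circ\chi(A)$ into $CS$. They belong to $L$, because $x_i\equiv_Lx_0$. If $K\supseteq CS$, then $[x_0]\Rightarrow^*[x_r]$ in $\hat G_R(K)$.

We claim that $[x]\Rightarrow^*w$ whenever $w\in L(A)$, $x\in\Omega(A)$ and $x\approx_Lw$. Use induction on the derivation of $w$ from $A$. If it consists of a rule $A\to a$, then $[x]\Rightarrow^*[a]\Rightarrow a$.

Otherwise it starts with $A\to BC$, and $w=w_1w_2$ accordingly. Let $y\in\Omega(B)$ and $z\in\Omega(C)$ represent $w_1$ and $w_2$. Since $\approx_L$ is a congruence, $x$ represents the instance $yz$. Therefore
$$[x]\Rightarrow^*[yz]\Rightarrow[y][z]\Rightarrow^*w_1w_2 .$$

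For $A=S$, the string $x$ starts one of the chosen chains, so $x\in K$. Thus $L\subseteq L(\hat G_R(K))$, and Lemma 12 gives equality.

Finally, consider a time at which all of $CS$ has been read. The current hypothesis generates a subset of $L$ that contains every string read so far. If this subset is $L$, the hypothesis never changes. Otherwise a missing string arrives later. It triggers a rebuild, which is correct and final. ∎

**Theorem 14.** For any relation $R$, the following are equivalent.

1. Some learner that is sound for $R$ identifies $\mathcal C_R$.
2. The algorithm above identifies $\mathcal C_R$.
3. Every member of $\mathcal C_R$ has finitely many components.

These conditions hold whenever $R$ is almost full.

**Proof.** (3)⇒(2). Take $L\in\mathcal C_R$ and a grammar for it in binary form. Each $L(A)$ lies in some $L_c$. This quotient is context-free, so it belongs to $\mathcal C_R$ by Fact 6. Hence it consists of finitely many $\approx_L$-classes, and Lemma 13 applies.

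(2)⇒(1) follows from Lemma 12.

(1)⇒(3). Take $L\in\mathcal C_R$. On some finite sequence from $L$, the learner outputs a grammar for $L$. Let $L'$ be the union of the finitely many components of $L$ that meet this sequence.

The language $L'$ is $R$-substitutable. Indeed, suppose that $x\,R\,y$ and $x,y$ share a context in $L'$. Then $x\equiv_Ly$. If $uxv\in L'$, then $uyv$ belongs to $L$ and is related to $uxv$, so $uyv\in L'$. The converse is symmetric. Soundness for the target $L'$ now gives $L\subseteq L'$.

For the last statement, strings from different components are unrelated. ∎

The step from finite index to an almost full relation has a precedent in the well-quasi-order version of the Myhill–Nerode theorem [4].

For congruences, the soundness assumption can be removed. This is our main theorem.

**Theorem 15.** For a congruence $\sim$ on $\Sigma^*$, the following are equivalent.

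1. $\sim$ has finite index, that is, it is recognizable.
2. The algorithm above identifies $\mathcal C_\sim$.
3. Some learner, computable or not, identifies $\mathcal C_\sim$.
4. Some learner, computable or not, identifies the linear members of $\mathcal C_\sim$.

**Proof.** (1)⇒(2) is the theorem of [9], and also a case of Theorem 14. The implications (2)⇒(3)⇒(4) are immediate.

For (4)⇒(1), the regular language $\Sigma^*$ is $\sim$-substitutable, and its components are the $\sim$-classes. By Theorem 11 there are finitely many of them. ∎

For relations other than congruences, we do not characterize identifiability by unsound learners. Theorem 11, Fact 6 and Lemma 13 do show that if any learner identifies $\mathcal C_R$, then the algorithm above identifies all its regular members.

## 6 Polynomial Time and Data

**Proposition 16.** If $R$ is decidable in polynomial time, then each update of the algorithm takes time polynomial in the total length of the data.

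If there are no $k+1$ pairwise unrelated strings, and $L\in\mathcal C_R$ has a grammar in binary form with rule set $P$, then $CS$ can be chosen with at most $2k^3\cdot\#P$ strings.

**Proof.** Testing the closure of a relation on two strings needs only quadratically many tests of the relation. The sample has quadratically many occurrences of factors, so $\hat G_R(K)$ is built in polynomial time. Membership in its language is also decided in polynomial time.

By Fact 6, $\#\Omega(A)\le k$, so each rule has at most $k^2$ instances. In a shortest chain, the strings $x_0,x_2,x_4,\dots$ are pairwise unrelated. Such a chain therefore has at most $2k$ strings. ∎

For an equivalence relation, $k$ is the number of classes. The bound does not involve a recognizing monoid, which may be much larger or may not exist. It bounds the number of strings only. Their lengths can be exponential already for a fixed finite typing [10].

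## 7 Example of a Language in No Learnable Class

The following language is shown in [9] to be substitutable for no recognizable equivalence relation. Other relations do not help to learn it.

**Proposition 17.** Let $L$ be generated by $S\to aSS\mid b$. If $L\in\mathcal C_R$, then $\mathcal C_R$ is not identifiable.

**Proof.** Give $a$ weight $1$ and $b$ weight $-1$. A string is in $L$ exactly when its weight is $-1$ and all its proper prefixes have nonnegative weight. So $(a^m,b^{m+1})\in D_L(b^na^n)$ if and only if $n\le m$.

Any two strings of $Y=\{b^na^n\mid n\ge0\}$ thus share a context and have different distributions. Hence they are unrelated. By Fact 4, $Y$ and its finite subsets belong to $\mathcal C_R$, so $Y$ is a limit point. ∎

## 8 Example of an Infinite Typing That Works for Regular Languages

We finish by showing that "linear" in Theorem 15 cannot be replaced by "regular".

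**Tarski monsters (Ol'shanskii [12]).** For every sufficiently large prime $p$, there is an infinite nonabelian group $T$ in which every proper nontrivial subgroup has order $p$.

In such a group $g^p=1$ for all $g$, and any two noncommuting elements generate $T$. So for $\#\Sigma\ge2$ we can fix a surjective homomorphism $h:\Sigma^*\to T$.

**Theorem 18.** Let $\sim_0$ be any congruence of finite index. Put $x\sim y$ if $x\sim_0y$ and $h(x)=h(y)$. Then $\sim$ has infinite index, and the regular $\sim$-substitutable languages are identifiable. The learner has polynomial update time, given an oracle for equality in $T$.

**Proof.** The index is infinite because $h$ is onto $T$.

Call a pair of strings $(s,t)$ *marked* in a sample $K$ if $h(st)\ne h(ts)$ and each of the pairs
$$(s,s^{p+1}),\qquad(t,t^{p+1}),\qquad(s^p,t^p)$$
is $\sim$-related and shares a context in $K$. Put $x\,R_K\,y$ in either of two cases:

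- $x\sim y$;
- $x\sim_0y$, and one of $x,y$ contains $s^p$ for some marked pair $(s,t)$.

This relation is closed and grows with $K$. The learner is that of Section 5, with $\hat G_{R_K}(K)$ as its rebuilt hypothesis. Marked pairs consist of factors of $K$, so updates take polynomial time.

Let $L$ be regular and $\sim$-substitutable. Let $\varphi:\Sigma^*\to N$ be the quotient map of the congruence $\equiv_L\cap\sim_0$. The monoid $N$ is finite. We use the following observation twice.

$(\dagger)$ *Let $Z\subseteq\Sigma^*$ be a subsemigroup such that $h(Z)=T$ and $\varphi(Z)$ is a group with identity $e$. Then $h(Z\cap\varphi^{-1}(e))=T$.*

Indeed, the image of $Z$ in the periodic group $T\times\varphi(Z)$ is an infinite subgroup. The kernel of its projection to $\varphi(Z)$ is an infinite subgroup of $T\times\{e\}$, and so is all of $T\times\{e\}$.

*The hypotheses stay inside $L$.* By Lemma 12, it suffices to show that $L$ is $R_K$-substitutable for $K\subseteq L$. Let $(s,t)$ be marked. Each of its three pairs has equal $\varphi$-values. So $\varphi(\{s,t\}^+)$ is a group with identity $e=\varphi(s^p)$. Also $h(\{s,t\}^+)=T$.

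Suppose that $x=x_1s^px_2$, that $x\sim_0y$, and that $x,y$ share a context in $L$. By $(\dagger)$ there is $z$ with $\varphi(z)=e$ such that $x'=x_1zx_2$ satisfies $h(x')=h(y)$. Since $\varphi(x')=\varphi(x)$, we have $x'\sim y$, and $x',y$ share a context. Hence $x\equiv_Lx'\equiv_Ly$.

*The hypotheses reach $L$.* For $n\in N$, put $\Lambda_n=\{z\mid n\varphi(z)=n\}$. This is a monoid, so $h(\Lambda_n)$ is a subgroup of $T$. Call $n$ *large* if this subgroup is $T$. Otherwise the subgroup is finite.

Let $n=\varphi(u)$ be large, where $u$ is a factor of $L$. Choose $z_0\in\Lambda_n$ such that $e=\varphi(z_0)$ is an idempotent in the minimal ideal of the finite monoid $\varphi(\Lambda_n)$. Then $e\,\varphi(\Lambda_n)\,e$ is a group, so $(\dagger)$ applies to $Z=z_0\Lambda_nz_0$. We obtain $s_n,t_n\in\Lambda_n$ with $\varphi$-value $e$ whose images in $T$ do not commute.

Since $\varphi(us_n)=\varphi(u)$, the string $s_n$ is a factor of $L$. All positive powers of $s_n$ and $t_n$ have $\varphi$-value $e$, so they share a context in $L$, and the three required pairs are $\sim$-related. Hence one finite set $K_0\subseteq L$ marks all the pairs $(s_n,t_n)$.

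We show that the factors of $L$ fall into finitely many $\approx_L$-classes for the relation $R_{K_0}$. Let $w$ be a factor.

- Suppose that $w=w_1w_2$ and $n=\varphi(w_1)$ is large. Then $w'=w_1s_n^pw_2$ satisfies $\varphi(w')=\varphi(w)$ and $w'\sim w$. Moreover, $w'$ is related to every string with this $\varphi$-value. So all strings with this $\varphi$-value lie in one $\approx_L$-class.
- Suppose that no prefix of $w$ has a large value. Follow the $\varphi$-values of the prefixes, each time jumping to the last visit of the current value. This writes $w=z_1a_1z_2\cdots a_{j-1}z_j$ with $j\le\#N$ and $a_i\in\Sigma$, where each $z_i$ lies in some $\Lambda_n$ with $n$ not large. So $h(w)$ belongs to a fixed finite set. Strings with the same values under both $h$ and $\varphi$ are $\approx_L$-equivalent.

Lemma 13 now gives a set $CS$ for $R_{K_0}$. For $K_0\cup CS\subseteq K\subseteq L$,
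$$L=L(\hat G_{R_{K_0}}(K))\subseteq L(\hat G_{R_K}(K))\subseteq L .$$
Convergence follows as in the last paragraph of the proof of Lemma 13. ∎
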